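# A simplex method for linear semidefinite optimization with few entering vectors: convergence rates and smoothed pivot bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study primal simplex methods for semidefinite programs with $m$ equality constraints and matrices of order $n$. A pivot joins two extreme points and adds only a few entering vectors to the column space of the current matrix. Zhadan stated convergence, without a rate, of a one-vector method for nondegenerate quasi-regular problems with a bounded level set. We show that one vector is not enough under these assumptions, while $O(m^{1/4})$ vectors give global linear convergence. A second rule converges at the rate $O(1/k)$ on every strictly feasible problem with a bounded level set. Its number of entering vectors depends on the irregularity and degeneracy of the extreme points.

Our main result concerns this rule on normalized data perturbed by Gaussian noise of size $\sigma$. For $m\le n/3$ it needs four entering vectors. With probability $1-\delta$, if the feasible set is bounded, it reduces the error by a factor $\varepsilon$ from every extreme point in $\mathrm{poly}(n,1/\sigma,1/\delta)\log(1/\varepsilon)$ pivots. For large $n$, a constant number of vectors gives such a bound whenever $m/n$ is bounded and stays away from the positive integers. For the max-cut relaxation two vectors suffice, and only the objective is perturbed. Pivots are counted in exact arithmetic.

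**Keywords** Linear semidefinite programming · Extreme points · Primal simplex method · Rate of convergence · Smoothed analysis

## 1 Introduction

The feasible set of a semidefinite program usually has a continuum of extreme points. A method that passes from one of them to a better neighbor therefore need not approach a solution, even if it never stalls.

Simplex-type methods for such problems were proposed by Lasserre [1] and Pataki [2]. The closest work to ours is that of Zhadan [3], whose pivot adds one vector to the column space of the current matrix and then makes a ratio test. Theorem 1 of [3] asserts that all limit points are optimal, and it gives no rate. It assumes a bounded level set, nondegenerate extreme points, and quasi-regularity, which forces all extreme points to have the same rank.

For linear programs, Spielman and Teng [4] proved that a simplex method makes polynomially many pivots after a small random perturbation of the data. For semidefinite programs, smoothed guarantees are known for the Burer–Monteiro factorization [5, 6], and convergence rates are known for feasible low-rank methods [7, 8]. Garber [9, 10] obtained fast rates with rank-one exchanges for smooth minimization under the single constraint $\operatorname{tr}X=1$. These methods do not pivot between neighboring extreme points. We know of no earlier polynomial smoothed bound for a semidefinite simplex method.

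The aim of this paper is to obtain such a bound, and to replace the convergence theorem of [3] by statements with weaker assumptions and with rates. Extreme points may have rank close to $\sqrt{2m}$, and that many entering vectors allow a jump to any extreme point. The question is what can be done with far fewer. For a bounded level set we prove the following.

- If the extreme points have a common rank, there is a linearly convergent rule, with no need for nondegeneracy (Theorem 1). Under the assumptions of [3] it uses at most $(8m)^{1/4}$ entering vectors. Example 1 shows that one vector does not suffice, so Theorem 1 of [3] cannot hold as stated.
- Without any rank assumption, a second rule converges at the rate $O(1/k)$ on strictly feasible problems, and linearly for almost every objective (Theorem 2).
- On perturbed data this rule has a polynomial pivot bound with a constant number of entering vectors (Theorem 3, the main result). Here $m/n$ must lie in the ranges (14). For an unbounded feasible set the polynomial also involves a trace bound on the level set.
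- For the max-cut relaxation the rule uses two entering vectors, the least possible number. Its pivot bound is polynomial in $n$ and $1/\varepsilon$ for every normalized objective, and logarithmic in $1/\varepsilon$ for a perturbed one (Theorem 4).

Sections 2 and 3 describe the problem and its extreme points. Section 4 treats pivoting at constant rank, and Sect. 5 treats the general case. Perturbed problems are considered in Sect. 6.

We write $\mathbb S^n$ for the symmetric matrices of order $n$, and put $M_1\bullet M_2=\operatorname{tr}(M_1^TM_2)$ and $r_\triangle=r(r+1)/2$. The column space of $M$ is $\mathcal R(M)$. The symbol $\|\cdot\|$ means the Euclidean norm for vectors and the Frobenius norm for matrices, and $\|\cdot\|_2$ is the operator norm. Standard Gaussian elements of $\mathbb S^n$ are defined with respect to $\bullet$.

## 2 The semidefinite optimization problem and standing assumptions

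Consider the problem
$$\min\ C\bullet X,\qquad \mathcal AX=b,\qquad X\succeq0. \tag{1}$$
Here $\mathcal AX=(A_i\bullet X)_{i=1}^m$, $m\ge1$, and the matrices $A_i\in\mathbb S^n$ are linearly independent. Put $\mathcal A^*u=\sum_iu^iA_i$, and let $\mathcal F_P$ be the feasible set. For a starting point $X_0\in\mathcal F_P$ we assume that
$$\mathcal F_P(X_0)=\{X\in\mathcal F_P:\ C\bullet X\le C\bullet X_0\}$$
is bounded. Then the solution set $\mathcal X_*$ is nonempty. We denote by $\varepsilon(X)$ the difference between $C\bullet X$ and the optimal value.

In Sects. 4 and 5 the variable and the data are scaled by positive constants so that
$$\|\mathcal A\|_2\le1,\qquad\|C\|\le1,\qquad\operatorname{tr}X\le1\ \text{ on }\mathcal F_P(X_0). \tag{2}$$
Note that two positive semidefinite matrices of trace at most one are at distance at most $\sqrt2$.

Two further conditions, with constants $\beta,\mu\in(0,1]$, are used only where stated. The first is
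$$\{b':\|b'-b\|\le\beta\}\subseteq\{\mathcal AH:\ H\succeq0,\ \operatorname{tr}H\le1\}. \tag{3}$$
If (1) has a positive definite feasible matrix, then (2) and (3) hold together after scaling, because $\mathcal A$ is onto. The second is quadratic growth:
$$\varepsilon(X)\ge\mu\operatorname{dist}(X,\mathcal X_*)^2,\qquad X\in\mathcal F_P(X_0). \tag{4}$$

Growth is known to hold for generic objectives [11]. We need a quantitative form, in the spirit of the isolation lemmas of discrete optimization [12].

**Proposition 1** *Let $K\subset\mathbb R^N$ be a nonempty compact convex set in the ball of radius $R$ about the origin. Let $c$ be Gaussian with any mean and covariance $\sigma^2I$. With probability at least $1-\delta$ there is $x_*\in K$ such that*
$$\langle c,x-x_*\rangle\ge\frac{\sigma\delta}{10N^2R}\|x-x_*\|^2\quad\text{for all }x\in K.$$

*Proof* The function $\varphi(c)=\min_{x\in K}\langle c,x\rangle$ is concave and $R$-Lipschitz. Almost surely it is differentiable at $c$, and its gradient is the minimizer $x_*$.

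Fix all coordinates of $c$ except the $i$th. On this line, minus the second derivative of $\varphi$ is a nonnegative measure of mass at most $2R$. Call $t$ bad if some interval $[t-\tau,t+\tau]$, $\tau>0$, has mass greater than $M\tau$. By the Vitali covering lemma, the bad points have Lebesgue measure at most $12R/M$. Thus $c^i$ is bad with probability at most $5R/(M\sigma)$.

Take $M=5NR/(\sigma\delta)$. With probability at least $1-\delta$ no coordinate is bad, and integration gives
$$\varphi(c+\tau e_i)\ge\varphi(c)+\tau x_*^i-M\tau^2/2$$
for every coordinate vector $e_i$ and every real $\tau$. The point $c+v$ is the average of the points $c+Nv^ie_i$. Hence, for $x\in K$,
$$\langle c+v,x\rangle\ge\varphi(c+v)\ge\langle c+v,x_*\rangle-MN\|v\|^2/2.$$
It remains to put $v=-(x-x_*)/(MN)$. □

Apply this to the sets $\mathcal F_P\cap\{\operatorname{tr}X\le R\}$, $R=1,2,\dots$, and let $\delta\to0$. For fixed $\mathcal A,b$ and all $C$ outside a null set, we obtain (4), with some $\mu$, on every bounded level set.

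## 3 Extreme points and entering vectors

For $X\in\mathcal F_P$ put $\mathbb S_X=\{Z\in\mathbb S^n:\mathcal R(Z)\subseteq\mathcal R(X)\}$. The point $X$ is extreme if and only if $\mathcal A$ is injective on $\mathbb S_X$. In particular, the rank $r$ of an extreme point satisfies $r_\triangle\le m$ [2, 13]. Define
$$p(X)=\dim\{u:X(\mathcal A^*u)X=0\},\qquad d(X)=\dim\{u:(\mathcal A^*u)X=0\}.$$
At an extreme point of rank $r$ we have $p(X)=m-r_\triangle$. The equality $d(X)=0$ is nondegeneracy in the sense of [14].

In [3] an extreme point is called *regular* if $p(X)=0$. The problem is called *quasi-regular* if every extreme point is nondegenerate and has $p(X)<\operatorname{rank}X$.

The following rank reduction is standard [2, 13]. It also produces a starting extreme point from a feasible one.

**Proposition 2** *From any $X\in\mathcal F_P(X_0)$, at most $\operatorname{rank}X$ ratio tests lead to an extreme point $X'$ with $\mathcal R(X')\subseteq\mathcal R(X)$ and $C\bullet X'\le C\bullet X$. Moreover, $p(X)\le p(X')$ and $d(X)\le d(X')$.*

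*Proof* If $X$ is not extreme, take $0\ne Z\in\mathbb S_X$ with $\mathcal AZ=0$, and choose its sign so that $C\bullet Z\le0$. As the level set is bounded, there is a largest $\alpha$ with $X+\alpha Z\succeq0$. This matrix has smaller rank, and we repeat. The last assertion follows from the inclusion of column spaces. □

**Definition 1** A pivot from an extreme point $X$ to an extreme point $X^+$ has at most $s$ *entering vectors* if $\dim(\mathcal R(X)+\mathcal R(X^+))\le\operatorname{rank}X+s$.

The pivots of [3] have one entering vector.

All our pivots end in the same way. We construct $\Delta X$ with $\mathcal A\Delta X=0$ and $C\bullet\Delta X<0$. We move to $X+\alpha\Delta X$ with the largest feasible $\alpha$, and then apply Proposition 2, which adds no entering vector. Every step of that proposition lowers the rank, so $k$ pivots need at most $\operatorname{rank}X_0+sk$ such steps in total.

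We write $\varepsilon_k=\varepsilon(X_k)$. If a solution is reached, the sequence is continued as a constant.

**Example 1** Let $n=5$ and $m=8$. Minimize $\operatorname{tr}S$ subject to
$$X=\begin{bmatrix}I_3&K^T\\K&S\end{bmatrix}\succeq0,\qquad K\in\mathbb R^{2\times3},\qquad K_{11}+K_{22}=0,\quad K_{12}=K_{21}.$$
The level sets are bounded, the optimal value is zero, and $u=0$ solves the dual problem.

Every feasible matrix has rank at least 3, and $4_\triangle>8$. So the extreme points are exactly the feasible matrices of rank 3, that is, those with $S=KK^T$. They have $p(X)=2<3$. They are also nondegenerate. Indeed, the lower right block of $\mathcal A^*u$ is zero, so $(\mathcal A^*u)X=0$ forces first its off-diagonal block and then its upper left block to vanish. Thus all assumptions of [3, Theorem 1] hold.

For two extreme points, $\dim(\mathcal R(X)+\mathcal R(X'))=3+\operatorname{rank}(K-K')$. The first two columns of $K-K'$ form a symmetric matrix of trace zero, which is either zero or nonsingular. Hence a pivot with one entering vector cannot change these columns. If they start as $\operatorname{diag}(1,-1)$, the objective never falls below 2. So any one-vector method either breaks down or stays away from the solution.

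## 4 Pivoting at points of constant rank

Suppose that all extreme points in $\mathcal F_P(X_0)$ have the same rank $r\ge1$, and put $p=m-r_\triangle$. At such a point $X$ the subspace $\mathcal A(\mathbb S_X)$ has codimension $p$. If $\mathcal AH$ belongs to it, let $\Phi(H)$ be the unique matrix in $\mathbb S_X$ with $\mathcal A\Phi(H)=\mathcal AH$.

Take an extreme optimal solution $H$ of
$$\min\ C\bullet(H-\Phi(H)),\qquad\mathcal AH\in\mathcal A(\mathbb S_X),\quad\operatorname{tr}H=1,\quad H\succeq0. \tag{5}$$
If the value is negative, pivot along $\Delta X=H-\Phi(H)$. Otherwise stop.

Problem (5) has $p+1$ equality constraints. It is the analog of the pricing problem of the improved primal simplex method for degenerate linear programs [15]. The estimate below follows the idea of Kitahara and Mizuno [16].

**Theorem 1** *Let $\mathcal F_P(X_0)$ be bounded, and let all extreme points in it have rank $r\ge1$. Then the pivots (5) have at most $s$ entering vectors, where $s$ is the largest integer with $s_\triangle\le m-r_\triangle+1$. There is $\alpha_0\in(0,1]$ such that $\varepsilon_k\le(1-\alpha_0)^k\varepsilon_0$ for all $k\ge1$.*

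*Proof* The first assertion is the rank bound for extreme points, applied to (5).

By Proposition 2, the extreme points in $\mathcal F_P(X_0)$ are exactly its points of rank at most $r$. They form a compact set. On this set, the $r$th largest eigenvalue of $X$ and the least singular value of $\mathcal A$ on $\mathbb S_X$ are continuous and positive. Hence there is $\alpha_0\in(0,1]$, independent of $X$, such that $\alpha_0Z\preceq X$ whenever $Z\in\mathbb S_X$ and $\|\mathcal AZ\|\le1$. By (2) this applies to $Z=\Phi(H)$, so the step is at least $\alpha_0$.

Let $X_*$ be an extreme solution of (1). Since $\Phi(X_*)=X$, the matrix $X_*/\operatorname{tr}X_*$ is feasible in (5), with value $-\varepsilon(X)/\operatorname{tr}X_*\le-\varepsilon(X)$. Thus the pivot gains at least $\alpha_0\varepsilon(X)$. □

In a quasi-regular problem, $r$ is the largest integer with $r_\triangle\le m$, and $p+1\le r$. Therefore $s\le\sqrt{2r}\le(8m)^{1/4}$. In Example 1 we get $s=2$. For $p=0$, problem (5) is a least eigenvalue problem and the pivot is that of [3]. So the conclusion of [3] is valid in the regular case, with a linear rate.

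## 5 Pivoting at an arbitrary point

When the rank varies, the positive eigenvalues of extreme points can be arbitrarily small, and the step in Sect. 4 has no lower bound. We then restore feasibility by moving a few columns of a factor of $X$. These columns play the part of the basic variables of a reduced gradient method.

Let $X\in\mathcal F_P(X_0)$ and $Y=X^{1/2}$, so that $\|Y\|_2\le1$. A *frame of size $q$* is a pair $(F,W)$ of matrices with $n$ rows. Each has orthonormal columns, and together they have at most $q$ columns. Either may be empty. The frame defines the linear map
$$Tu=\big(Y(\mathcal A^*u)Y,\ \ F^T(\mathcal A^*u)Y,\ \ (\mathcal A^*u)YW\big).$$

**Definition 2** Let $j\ge0$ be an integer and $\gamma\in(0,1]$. A frame is *$(j,\gamma)$-admissible* at $X$ if $T^*T$ has at most $j$ eigenvalues smaller than $\gamma^2$.

Fix such a frame. If $j>0$, assume (3). If $j=0$, set $\beta=1$. Put
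$$\kappa=\frac1\gamma,\qquad\nu=1+\frac{\sqrt{2j}}\beta,\qquad L=108\kappa^3\nu^3,\qquad s(q,j)=q+j+1+j\lfloor\sqrt{2j}\rfloor. \tag{6}$$
Let $\Pi$ be the orthogonal projector onto the eigenspaces of $T^*T$ with eigenvalues smaller than $\gamma^2$. The pivot has four steps.

**Step 1: multipliers.** For $\xi\in\mathbb R^m$ define, using the pseudoinverse,
$$(M_1,M_2,M_3)=\tfrac12T(T^*T)^\dagger(I-\Pi)\xi,\qquad G(\xi)=YM_1+FM_2+M_3W^T.$$
Taking adjoints shows that $2T^*(M_1,M_2,M_3)=\mathcal A(GY+YG^T)$. Therefore
$$\mathcal A\big(G(\xi)Y+YG(\xi)^T\big)=\xi-\Pi\xi,\qquad\|G(\xi)\|\le\kappa\|\xi\|,\qquad G(\Pi\xi)=0. \tag{7}$$
Define $u$ by $\langle u,\xi\rangle=C\bullet(G(\xi)Y+YG(\xi)^T)$ for all $\xi$, and put $V=C-\mathcal A^*u$. Then $\Pi u=0$ and $\|u\|\le2\kappa$. By (7),
$$V\bullet\big(G(\xi)Y+YG(\xi)^T\big)=0\ \text{ for all }\xi,\qquad\|V\|\le3\kappa. \tag{8}$$

**Step 2: pricing.** Let $Z$ solve
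$$-\omega=\min\Big\{V\bullet(Z-X)+\frac L2\|Z-X\|^2:\ Z\succeq0,\ \Pi\mathcal A(Z-X)=0\Big\}. \tag{9}$$
Clearly $\omega\ge0$. If $\omega=0$, stop. The matrix $Z$ is the projection of $X-V/L$ onto a closed convex set containing $X$. Hence $\|Z-X\|\le3\kappa/L$.

**Step 3: selection.** The matrix $Z-X$ may have large rank, so we split it into exchanges of one vector for another. Local rank-one decompositions were used for a similar purpose in [9], and pairwise exchanges in [10]. The proof below uses the identity behind the Powers–Størmer inequality [17].

**Proposition 3** *For $X,Z\succeq0$ there are decompositions $X=\sum_{i=1}^ny_iy_i^T$ and $Z=\sum_{i=1}^nz_iz_i^T$ such that the matrices $D_i=z_iz_i^T-y_iy_i^T$ satisfy $\sum_i\|D_i\|^2\le2\|Z-X\|^2$.*

*Proof* Put $S=Z^{1/2}+X^{1/2}$ and $N=Z^{1/2}-X^{1/2}$, so that $Z-X=(SN+NS)/2$. Let $v_i$ be an orthonormal eigenbasis of $S$, with eigenvalues $\tau_i\ge0$. Take $y_i=X^{1/2}v_i$ and $z_i=Z^{1/2}v_i$. Then $D_i$ is the symmetric part of $(z_i+y_i)(z_i-y_i)^T=\tau_iv_i(Nv_i)^T$. With $N_{il}=v_i^TNv_l$ we obtain
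$$\sum_i\|D_i\|^2\le\sum_{i,l}\frac{\tau_i^2+\tau_l^2}2N_{il}^2\le\sum_{i,l}\frac{(\tau_i+\tau_l)^2}2N_{il}^2=2\|Z-X\|^2.\qquad\square$$

Take a basic optimal solution of the linear program
$$\min\sum_i\lambda_i\Big(V\bullet D_i+\frac L4\|D_i\|^2\Big),\qquad\sum_i\lambda_i\Pi\mathcal AD_i=0,\quad\sum_i\lambda_i=1,\quad\lambda\ge0.$$
It has at most $j+1$ nonzero components. The weights $\lambda_i=1/n$ are feasible, and by Proposition 3 their value is at most $-\omega/n$.

Put $D=\sum_i\lambda_iD_i$ and $\rho=\|D\|$. Each $X+D_i$ is positive semidefinite, and $\rho^2\le\sum_i\lambda_i\|D_i\|^2\le2\|Z-X\|^2$. Consequently,
$$X+D\succeq0,\qquad\Pi\mathcal AD=0,\qquad V\bullet D+\frac L4\rho^2\le-\frac\omega n,\qquad\kappa^2\nu^2\rho\le\frac1{12}. \tag{10}$$
The last inequality follows from $\rho\le5\kappa/L$.

**Step 4: restoration.** Let $\{f_i\}$ be an orthonormal basis of $\mathcal R(\Pi)$. For each $i$ and each sign, take an extreme solution $H_i^\pm$ of
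$$\min\operatorname{tr}H,\qquad\Pi\mathcal AH=\Pi b\pm\beta f_i,\qquad H\succeq0.$$
Its trace is at most one by (3). Its rank is at most $\lfloor\sqrt{2j}\rfloor$, since there are at most $j$ equations.

Let $\xi_i^+$ and $\xi_i^-$ be the positive and negative parts of $\langle f_i,\xi\rangle$. Put
$$E(\xi)=\frac1\beta\sum_i\big[\xi_i^+(H_i^+-X)+\xi_i^-(H_i^--X)\big],\qquad\hat G(\xi)=G\big(\xi-\mathcal AE(\xi)\big).$$
Then $\Pi\mathcal AE(\xi)=\Pi\xi$ and $\|E(\xi)-E(\xi')\|\le(\nu-1)\|\Pi(\xi-\xi')\|$. Thus $\hat G$ is $\kappa\nu$-Lipschitz, and both maps vanish at zero. By (7),
$$\mathcal A\big(E(\xi)+\hat G(\xi)Y+Y\hat G(\xi)^T\big)=\xi. \tag{11}$$
Solve the equation
$$\xi=\Psi(\xi):=-\tfrac13\mathcal AD-3\mathcal A\big(\hat G(\xi)\hat G(\xi)^T\big),\qquad\|\xi\|\le\rho. \tag{12}$$
With $E=E(\xi)$ and $\hat G=\hat G(\xi)$, pivot along
$$\Delta X=\tfrac13D+E+\hat GY+Y\hat G^T+3\hat G\hat G^T.$$

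**Proposition 4** *The map $\Psi$ is a contraction of the ball $\|\xi\|\le\rho$ with factor $1/2$. The resulting direction satisfies*
$$\mathcal A\Delta X=0,\qquad X+\Delta X\succeq0,\qquad C\bullet\Delta X\le-\frac\omega{3n}.$$
*The pivot has at most $s(q,j)$ entering vectors.*

*Proof* By (10), on the ball we have $\|\Psi(\xi)\|\le\rho/3+3\kappa^2\nu^2\rho^2\le\rho$. The Lipschitz constant of $\Psi$ there is at most $6\kappa^2\nu^2\rho\le1/2$. So (12) has a unique solution, and (11) gives $\mathcal A\Delta X=0$.

Next,
$$X+\Delta X=\tfrac13(X+D)+\tfrac13(X+3E)+\tfrac13(Y+3\hat G)(Y+3\hat G)^T.$$
The first and last terms are positive semidefinite. The matrix $X+3E$ is a convex combination of $X$ and the $H_i^\pm$, because $3\beta^{-1}\sum_i|\langle f_i,\xi\rangle|\le3\nu\rho\le1$. Hence $X+\Delta X\succeq0$.

Since $\Pi\mathcal AD=0$, equation (12) gives $\|\Pi\xi\|\le3\|\hat G\|^2$. It follows that
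$$\|E+3\hat G\hat G^T\|\le3\nu\|\hat G\|^2\le3\kappa^2\nu^3\rho^2.$$
Using (8), (6) and (10), we get
$$C\bullet\Delta X=V\bullet\Delta X\le\tfrac13V\bullet D+9\kappa^3\nu^3\rho^2=\tfrac13\Big(V\bullet D+\frac L4\rho^2\Big)\le-\frac\omega{3n}.$$

Finally we count the dimensions added to $\mathcal R(X)$. The matrix $D$ adds at most $j+1$ vectors $z_i$. The matrix $E$ uses at most one of $H_i^+,H_i^-$ for each $i$, and so adds at most $j\lfloor\sqrt{2j}\rfloor$. The matrix $\hat G$ adds the columns of $F$ and $M_3$, at most $q$ in all. □

The semidefinite subproblems in Steps 2 and 4 have at most $j$ equations instead of $m$. For $j=0$, Step 2 is one spectral decomposition, the linear program picks the least of $n$ numbers, and $E=0$. Like an eigenvector, the solution of (12) is the limit of a rapidly convergent iteration. We regard all these operations as exact.

**Proposition 5** *Assume (2), and also (3) if $j>0$. Suppose that a $(j,\gamma)$-admissible frame is used at every iterate. Then the method stops only at a solution, and $\varepsilon_k\le12nL/k$ for $k\ge1$. If (4) holds, then also*
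$$\varepsilon_k\le\Big(1-\frac\mu{6nL}\Big)^k\varepsilon_0. \tag{13}$$

*Proof* Let $X_*$ be the solution nearest to $X_k$. For $t\in[0,1]$ the point $X_k+t(X_*-X_k)$ is feasible in (9), and $V\bullet(X_*-X_k)=-\varepsilon_k$. Therefore
$$\omega\ge t\varepsilon_k-\frac L2t^2\|X_*-X_k\|^2.$$
By Proposition 4 the step is at least one, so $\varepsilon_{k+1}\le\varepsilon_k-\omega/(3n)$.

We have $\varepsilon_k\le\|X_*-X_k\|\le\sqrt2$. The choice $t=\varepsilon_k/(2L)$ gives $\omega\ge\varepsilon_k^2/(4L)$. Thus $\omega=0$ only at a solution, and $1/\varepsilon_{k+1}\ge1/\varepsilon_k+1/(12nL)$ as long as $\varepsilon_{k+1}>0$. This proves the first bound.

Under (4), the choice $t=\mu/L$ gives $\omega\ge\mu\varepsilon_k/(2L)$, which proves (13). □

It remains to find small admissible frames. The next argument comes from the theory of locally linearly dependent operators and reflexive operator spaces; compare [18, 19].

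**Proposition 6** *Let $\mathcal S$ be a space of $n\times n$ matrices with $\dim\mathcal S\le q_\triangle$. There is a frame of size $q$ such that $S\in\mathcal S$, $F^TS=0$ and $SW=0$ imply $S=0$.*

*Proof* We use induction on $q$, the case $q=0$ being trivial. Choose a unit vector $w$ that maximizes $a=\dim\mathcal Sw$. Put $\mathcal S_0=\{S\in\mathcal S:Sw=0\}$.

If $a\ge q$, then $\dim\mathcal S_0\le(q-1)_\triangle$. Take a frame of size $q-1$ for $\mathcal S_0$, adjoin $w$ to $W$, and orthonormalize.

If $a<q$, let $W=w$, and let $F$ be an orthonormal basis of $\mathcal Sw$. It suffices to show that $\mathcal R(S)\subseteq\mathcal Sw$ for $S\in\mathcal S_0$. Suppose that $Sv\notin\mathcal Sw$, and let $S_1w,\dots,S_aw$ be a basis of $\mathcal Sw$. For small $t\ne0$, the vectors $S_i(w+tv)$ and $t^{-1}S(w+tv)=Sv$ are linearly independent. This contradicts the choice of $w$. □

**Theorem 2** *Let $\mathcal F_P(X_0)$ be bounded. Let $q,j\ge0$ be integers such that $p(X)\le q_\triangle$ and $d(X)\le j$ at all extreme points in it. If $j>0$, assume that (1) has a positive definite feasible matrix.*

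*Then there are $\gamma>0$ and a finite list of frames of size $q$ that contains a $(j,\gamma)$-admissible frame for every point of $\mathcal F_P(X_0)$. With these frames the method has at most $s(q,j)$ entering vectors, $\varepsilon_k=O(1/k)$, and every limit point is optimal. The convergence is linear under (4), and hence for almost every $C$.*

*Proof* Let $X\in\mathcal F_P(X_0)$ and $Y=X^{1/2}$. By Proposition 2, $p(X)\le q_\triangle$ and $d(X)\le j$, whether or not $X$ is extreme. Apply Proposition 6 to
$$\mathcal S=\{(\mathcal A^*u)Y:\ Y(\mathcal A^*u)Y=0\}.$$
For the resulting frame, $\ker T=\{u:(\mathcal A^*u)Y=0\}$ has dimension at most $j$.

The map $T$ depends continuously on $X$. So this frame is $(j,\gamma_X)$-admissible in a neighborhood of $X$, for some $\gamma_X>0$. Finitely many such neighborhoods cover the level set. The remaining assertions follow from Propositions 4, 5 and 1. □

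For nondegenerate problems the count is $s(q,0)=q+1$. In general, Theorem 2 gives a small count only when $p(X)$ and $d(X)$ are small, and it does not estimate $\gamma$. For the problems of the next section we obtain explicit frames of bounded size with polynomially bounded $1/\gamma$, however large $p(X)$ may be.

## 6 The method on perturbed problems

Let $\bar A_1,\dots,\bar A_m,\bar C\in\mathbb S^n$ and $\bar b\in\mathbb R^m$ be arbitrary, each of norm at most one. Let $\sigma\in(0,1]$. The data $A_i,C,b$ are obtained by adding $\sigma$ times independent standard Gaussian elements.

Fix an integer $q\ge1$ and $\eta\in(0,1)$, and put $j=\lfloor q/\eta\rfloor$. We assume that
$$m\le(q-\eta)n-(q-1)_\triangle,\qquad\text{and}\qquad m\ge(q-1+\eta)n\ \text{ if }q\ge2. \tag{14}$$
These inequalities imply $q\le n$ and $m\le n_\triangle$, so the $A_i$ are almost surely linearly independent.

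Let $R\ge1$, $\delta\in(0,1)$ and $\Lambda=2nR/(\sigma\delta)$. A deterministic positive number is called *moderate* if it lies between $\Lambda^{-c}$ and $\Lambda^c$, where $c$ depends only on $q$ and $\eta$. By Markov's inequality there is a moderate $a\ge1$ such that
$$\|\mathcal A\|_2\le a,\qquad\|C\|\le a \tag{15}$$
with probability at least $1-\delta/5$.

The next proposition holds for all points simultaneously, so it does not matter that the iterates depend on the perturbation. Its proof uses two standard facts.

- A subset of the unit ball of an $N$-dimensional normed space contains a $t$-net of itself with at most $(3/t)^N$ points, for $0<t\le1$.
- A Gaussian variable of variance $\sigma^2$ lies in a given interval of length $2t$ with probability at most $t/\sigma$.

**Proposition 7** *There are moderate $\theta,\gamma_0\in(0,1]$ such that each of the following events occurs together with (15) with probability at most $\delta/5$.*

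*(a) Some $X\in\mathcal F_P$ with $\operatorname{tr}X\le R$ has its $q$th largest eigenvalue below $\theta$.*

*(b) For some $n\times q$ matrix $W$ with orthonormal columns, the map $u\mapsto(\mathcal A^*u)W$ has more than $j$ singular values below $\gamma_0$.*

*Proof* (a) Keep the $q-1$ largest eigenvalues of $X$. This gives $P\in\mathbb R^{n\times(q-1)}$ with $\|P\|\le\sqrt R$ and $\|X-PP^T\|\le\sqrt n\,\theta$. Replace $P$ by a nearest point $P'$ of a fixed $(\theta/\sqrt R)$-net of the ball of radius $\sqrt R$. Then $\|PP^T-P'P'^T\|\le2\theta$, and so
$$\|b-\mathcal A(P'P'^T)\|\le3a\sqrt n\,\theta.$$
The vector $b$ is independent of $\mathcal A$, and (14) gives $m-n(q-1)\ge\eta m/q$. Hence the probability is at most
$$\Big(\frac{3R}\theta\Big)^{n(q-1)}\Big(\frac{3a\sqrt n\,\theta}\sigma\Big)^m\le\Big(\frac{9aR\sqrt n}\sigma\,\theta^{\eta/q}\Big)^m.$$
This is at most $\delta/5$ for a moderate $\theta$.

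(b) Put $h=j+1$, so that $h\eta>q$. We may assume that $h\le m$. In the event considered, there are orthonormal vectors $u_1,\dots,u_h$ with $\|(\mathcal A^*u_i)W\|<\gamma_0$. Take $(\gamma_0/a)$-nets, in the operator norm, of the $n\times q$ and the $m\times h$ matrices with orthonormal columns. For some net points $W'$ and $[u_1',\dots,u_h']$,
$$\|(\mathcal A^*u_i')W'\|\le3\gamma_0,\qquad1\le i\le h.$$

Fix these net points. The matrices $\mathcal A^*u_i'$ are independent Gaussian elements of $\mathbb S^n$ with covariance $\sigma^2I$. Write them in an orthonormal basis that begins with the columns of $W'$. The first $q$ columns of each contain $\ell=nq-(q-1)_\triangle$ entries on or below the diagonal. After the off-diagonal ones are multiplied by $\sqrt2$, these entries are independent with variance $\sigma^2$. All of them must be at most $5\gamma_0$ in absolute value.

By (14), $h(\ell-m)-nq\ge n(h\eta-q)>0$. In particular, $nq+mh\le h\ell\le hqn$. The probability is therefore at most
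$$\Big(\frac{3a}{\gamma_0}\Big)^{nq+mh}\Big(\frac{5\gamma_0}\sigma\Big)^{h\ell}\le\Big[\Big(\frac{15a}\sigma\Big)^{hq}\gamma_0^{\,h\eta-q}\Big]^n.$$
This is at most $\delta/5$ for a moderate $\gamma_0$. □

We also need condition (3) and a trace bound. Both rest on the fact that a Gaussian point is unlikely to fall near a boundary, as in the smoothed analysis of condition numbers [20].

**Proposition 8** *(a) Let $K=\{\mathcal AH:H\succeq0,\ \operatorname{tr}H\le R\}$ and $\beta_0=\sigma\delta/(5m^{3/2})$. With probability at least $1-\delta/5$, either $b\notin K$, or $K$ contains the ball of radius $\beta_0$ about $b$.*

*(b) The probability that $\mathcal F_P$ is bounded and contains a matrix of trace greater than $R$ is at most $\sqrt{mn}/(\sigma R)$.*

*Proof* (a) Put $t=\sqrt m\,\beta_0$. Fix $\mathcal A$, a sign, and all coordinates of $b$ except the $i$th. Since $K$ is convex, the conditions $b\in K$ and $b\pm te_i\notin K$ confine $b^i$ to an interval of length $t$. The union of these $2m$ events has probability at most $mt/\sigma=\delta/5$. Outside it, $b\in K$ implies that $K$ contains all the points $b\pm te_i$, and hence the ball.

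(b) Fix $b\ne0$. The numbers $\tau$ such that $\mathcal AH=\tau b$ for some $H\succeq0$ of trace one form a compact interval. Let $\zeta$ be its left end, with $\zeta=+\infty$ if it is empty.

The interval contains $1/\operatorname{tr}X$ for every feasible $X$. If $\mathcal F_P$ is nonempty and bounded, it does not contain zero. So the event in question implies $0<\zeta<1/R$.

Replacing every $A_i$ by $A_i+tb^iI$ adds $t$ to $\zeta$. The coefficient of $(A_i)_{i=1}^m$ along $(b^iI)_{i=1}^m$ is Gaussian with standard deviation $\sigma/(\sqrt n\|b\|)$, and it is independent of the orthogonal component. Hence the conditional probability is at most $\sqrt n\|b\|/(2\sigma R)$. Finally, the mean of $\|b\|$ is at most $2\sqrt m$. □

**Theorem 3** *Fix $q\ge1$ and $\eta\in(0,1)$, and put $j=\lfloor q/\eta\rfloor$. There is $c=c(q,\eta)$ with the following property. Let $m,n$ satisfy (14), let the data be perturbed as above, and let $R\ge1$ and $\delta\in(0,1)$. Run the method of Sect. 5 with $F$ empty and with $W$ formed by $q$ leading eigenvectors of the current point. Use the scaling and the parameters given in the proof, which do not depend on the data.*

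*(a) With probability at least $1-\delta$, the following holds for every extreme point $X_0$ such that $\operatorname{tr}X\le R$ on $\mathcal F_P(X_0)$. Each pivot has at most $s(q,j)$ entering vectors, and*
$$\varepsilon_k\le\Big(1-\Big(\frac{\sigma\delta}{2nR}\Big)^c\Big)^k\varepsilon_0.$$

*(b) Take $R=\sqrt{mn}/(\sigma\delta)$. With probability at least $1-2\delta$, if $\mathcal F_P$ is bounded, this holds for every extreme point $X_0$. Then, for every $\varepsilon\in(0,1/2]$, the error is at most $\varepsilon\varepsilon_0$ after $\mathrm{poly}(n,1/\sigma,1/\delta)\log(1/\varepsilon)$ pivots.*

*For $m\le n/3$ one can take $q=1$ and $\eta=2/3$. Then $j=1$, and four entering vectors suffice.*

*Proof* We exclude five events, each of probability at most $\delta/5$: the failure of (15), the two events of Proposition 7, the failure of Proposition 8(a), and the failure of Proposition 1. The last is applied, with $\delta/5$, to the set $\mathcal F_P\cap\{\operatorname{tr}X\le R\}$ when it is nonempty. This set is independent of $C$, and the growth constant is $\mu_0=\sigma\delta/(50n_\triangle^2R)$.

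Let $X_0$ be as in (a). Replace $X,\mathcal A,b,C$ by $X/R$, $\mathcal A/a$, $b/(aR)$, $C/a$. Then (2) holds. Condition (3) holds with $\beta=\beta_0/(aR)$. The original level set lies in $\{\operatorname{tr}X\le R\}$, so (4) holds with $\mu=\mu_0R/a$.

Let $X$ be any point of the level set. In the original scale, Proposition 7(a) gives
$$\|(\mathcal A^*u)X^{1/2}W\|\ge\sqrt\theta\,\|(\mathcal A^*u)W\|\quad\text{for all }u.$$
By Proposition 7(b) and the minimax principle, the frame is $(j,\gamma)$-admissible in the scaled problem, with $\gamma=\gamma_0\sqrt{\theta/R}\,/a$.

The numbers $\beta,\gamma,\mu$ are moderate, and hence so is $6nL/\mu$. Assertion (a) now follows from Propositions 4 and 5. Assertion (b) follows from (a) and Proposition 8(b). □

Condition (14) excludes $m=n$. For the max-cut relaxation, which has this shape, admissible frames exist without any perturbation.

**Theorem 4** *Let the constraints of (1) be $X_{ii}=1$, $1\le i\le n$. The method can be run with $q=1$ and $j=0$, and thus with two entering vectors. For every $C$ and every extreme point $X_0$,*
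$$\varepsilon_k\le c_0\,n^{13/2}\|C\|/k,\qquad k\ge1,$$
*where $c_0$ is an absolute constant. If $C$ is perturbed as above, then with probability at least $1-\delta$ we have $\varepsilon_k\le(1-1/\mathrm{poly}(n,1/\sigma,1/\delta))^k\varepsilon_0$ for every extreme point $X_0$. For $n\ge3$, no method with one entering vector converges to the optimal value for all $C$ and $X_0$.*

*Proof* The rows $v_i$ of $X^{1/2}$ are unit vectors. Following Bang [21], consider a signed sum $g=\sum_i\chi_iv_i$ with $\chi_i=\pm1$. If $\chi_i\langle v_i,g\rangle<1/2$, reversing $\chi_i$ increases $\|g\|^2$ by more than 2. Since $\|g\|\le n$, after at most $n^2/2$ reversals we have $|\langle v_i,g\rangle|\ge1/2$ for all $i$.

Take $F$ empty and $W=g/\|g\|$. The matrix $\mathcal A^*u$ is diagonal, so $\|(\mathcal A^*u)X^{1/2}W\|\ge\|u\|/(2n)$. We may assume that $C\ne0$. Divide $X$ by $n$ and $C$ by $\|C\|$. Then (2) holds, and the frame is $(0,\gamma)$-admissible with $\gamma=1/(2n^{3/2})$. Thus $L=864n^{9/2}$, and Proposition 5 gives the first bound.

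The second bound follows from (13), Proposition 1 with $R=n$, and Markov's inequality for $\|C\|$.

A pivot with one entering vector cannot raise the rank. Otherwise $\mathcal R(X)\subsetneq\mathcal R(X^+)$, and $X^+-X$ would be a nonzero element of $\mathbb S_{X^+}$ in the kernel of $\mathcal A$. Now let $C=vv^T$, where $v=(1,1,1,0,\dots,0)^T$. Every feasible matrix of rank one has value at least 1. Three unit vectors with zero sum show that the optimal value is 0. So a one-vector method started at rank one fails. □

## 7 Conclusion

One entering vector is too few for a semidefinite simplex method, even on quasi-regular problems. With a few more vectors and a bounded level set, the method converges linearly at constant rank. On perturbed problems satisfying (14), with a bounded feasible set or a polynomial trace bound on the level set, a constant number of vectors gives a polynomial pivot bound from every starting point.

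Our estimates count exact pivots. They are not bounds on bit complexity, and we have not optimized their exponents. We do not know whether Theorem 3 extends to integer ratios $m/n$ or to $m$ much larger than $n$. It is also open whether two entering vectors can replace four when $m\le n/3$.

## References

1. Lasserre, J.B.: Linear programming with positive semi-definite matrices. Math. Probl. Eng. **2**, 499–522 (1996)
2. Pataki, G.: Cone-LP's and semidefinite programs: geometry and a simplex-type method. In: Integer Programming and Combinatorial Optimization (IPCO 5). Springer (1996)
3. Zhadan, V.: Two-phase simplex method for linear semidefinite optimization. Optim. Lett. **13**, 1969–1984 (2019)
4. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
5. Pumir, T., Jelassi, S., Boumal, N.: Smoothed analysis of the low-rank approach for smooth semidefinite programs. In: NeurIPS (2018)
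6. Cifuentes, D., Moitra, A.: Polynomial time guarantees for the Burer–Monteiro method. In: NeurIPS (2022)
7. Erdogdu, M.A., Ozdaglar, A., Parrilo, P.A., Vanli, N.D.: Convergence rate of block-coordinate maximization Burer–Monteiro method for solving large SDPs. arXiv:1807.04428
8. Tang, T., Toh, K.-C.: A feasible method for general convex low-rank SDP problems. arXiv:2312.07908
9. Garber, D.: Faster projection-free convex optimization over the spectrahedron. arXiv:1605.06203
10. Garber, D.: Linear convergence of a Frank–Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569
11. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Math. Oper. Res. **36**, 55–70 (2011)
12. Beier, R., Vöcking, B.: Typical properties of winners and losers in discrete optimization. SIAM J. Comput. **35**, 855–881 (2006)
13. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
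14. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
15. Elhallaoui, I., Metrane, A., Desaulniers, G., Soumis, F.: An improved primal simplex algorithm for degenerate linear programs. INFORMS J. Comput. **23**, 569–577 (2011)
16. Kitahara, T., Mizuno, S.: A bound for the number of different basic solutions generated by the simplex method. Math. Program. **137**, 579–586 (2013)
17. Powers, R.T., Størmer, E.: Free states of the canonical anticommutation relations. Commun. Math. Phys. **16**, 1–33 (1970)
18. Brešar, M., Šemrl, P.: On locally linearly dependent operators and derivations. Trans. Am. Math. Soc. **351**, 1257–1275 (1999)
19. Li, J., Pan, Z.: Reflexivity of finite dimensional subspaces of operators. J. Oper. Theory **46**, 381–389 (2001)
20. Dunagan, J., Spielman, D.A., Teng, S.-H.: Smoothed analysis of condition numbers and complexity implications for linear programming. Math. Program. **126**, 315–350 (2011)
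21. Bang, T.: A solution of the "plank problem". Proc. Am. Math. Soc. **2**, 990–993 (1951)
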